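# The Critical Threshold of the Observed Game in Average Reward Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor's δ-observed game keeps the state-action-action triplets of a stochastic game that are played with frequency at least δ. We ask for the largest δ at which the learner can force the observed game to have the true value. If the triplets are selected by their limiting lower frequencies, this threshold is algebraic for every game with rational data. If they are selected by their current frequencies, as in the learning algorithm, it can be transcendental. Up to rational affine maps, the thresholds that occur are exactly the real numbers computable to $L$ bits in time $2^{O(L)}$. The same class describes the smallest approachable neighborhoods of finite unions of polyhedra in Blackwell's repeated games.

## 1 Introduction

Convergence proofs for average reward Q-learning commonly require every component to be updated with positive frequency (see [YWS24] for a recent account). In a stochastic game (SG) these frequencies depend on the opponent. Mannor [Man04] therefore fixed a threshold δ and proposed to learn only on the set $Y_n(\delta)$ of triplets whose frequency at time $n$ is at least δ. The other triplets receive a large negative value. His convergence theorem refers to a limit set $Y_\infty(\delta)$, and assumes that no frequency keeps oscillating across δ. The oscillating case was left open.

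A large δ gives many samples of every retained triplet, but it may discard triplets that an optimal policy needs. This suggests a question. *How large can δ be, if the learner is to force the observed game to have the value of the true game?* There is one critical threshold $\delta_\infty$ for the limit set, and another, $\delta^*$, for the running set.

We show that $\delta_\infty$ is given by a finite minimax formula. Like the value of a rational SG ([BK76]), it is an algebraic number. The threshold $\delta^*$ behaves differently. It can be approximated within ε in time polynomial in $1/\varepsilon$, and up to rational affine maps this is the only restriction on it. For example, there is a finite rational game with $\delta^*=q_0+q_1\pi$, where $q_0,q_1$ are positive rationals. In this game there is an interval of thresholds at which the learner can succeed only through the oscillations that [Man04] excludes.

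The closest earlier work concerns approachability. Convex targets were characterized in [Bla56], and for SGs with a recurrent state in [SS93]. Our formula for $\delta_\infty$ is an application of that theory. Spinat [Spi02] gave a geometric characterization for nonconvex targets. Mannor and Tsitsiklis [MT09] proved NP-hardness for convex polyhedra, and gave an approximation algorithm in fixed dimension. Velner [Vel15] proved undecidability for games on graphs whose objective is a Boolean combination of lower and upper mean payoffs. In his model each average passes to the limit separately, as in $Y_\infty$. These works do not determine which numbers occur as optimal guarantees for nonconvex polyhedral targets, and we know of no earlier such classification. Our result is similar in spirit to the classification of entropies of multidimensional shifts in [HM10].

The proofs use several known ideas. The approximation scheme combines the guide method of [KS88] with discretized discriminating kernels ([CQS99]; see [AQS09] for the link to approachability). Stacks are encoded by real numbers as in [Moo90, KCG94]. The relation between noise and available memory appears in [AB01, BSR15], and payoff sums are used to store and clock a computation in [Vel15]. The main new ingredient is a game in which a claim that is wrong by $g$ can be refuted despite adversarial noise *proportional to $g$*. This proportionality makes the threshold exact.

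Section 2 sets up the model. Sections 3 and 4 treat $\delta_\infty$ and $\delta^*$. Section 5 derives consequences, and Section 6 discusses open problems. The theorems are proved in the appendix.

## 2 Model and Preliminaries

### 2.1 Model

A learner P1 and an opponent P2 play a finite zero-sum SG from a given initial state. Action sets may depend on the state. The mean rewards $r(s,a,b)$ of P1 and the transition probabilities are rational. Both players observe all past states and actions. A player *can ensure* an event if some policy of that player gives it probability one against every policy of the other. Policies may depend on the game.

Let $\mathcal T$ be the set of triplets $\tau=(s,a,b)$, and let Δ be the simplex over $\mathcal T$. The vector $x_n\in\Delta$ lists the empirical frequencies of the triplets up to time $n$.

### 2.2 A Recurrence Assumption

We keep the standing assumption of [Man04].

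**Assumption 1.** *Some state $s^*$ is reached with probability one from every state, under every pair of stationary policies.*

For $p\in\mathbb R^{\mathcal T}$, let $h(p)$ be the average reward value of the game with rewards $p$, and let $v=h(r)$. By [FV96], $h(p)$ is the unique number for which

$$h(p)+H(s)=\operatorname{val}_{a,b}\Big[p(s,a,b)+\sum_{s'}P(s'|s,a,b)H(s')\Big]\quad\text{for all }s \tag{2.1}$$

has a solution with $H(s^*)=0$. The Tarski–Seidenberg theorem shows that the graph of $h$ is semialgebraic over $\mathbb Q$.

### 2.3 The Observed Game

Following [Man04], define

$$Y_n(\delta)=\{\tau:x_n(\tau)\ge\delta\},\qquad Y_\infty(\delta)=\{\tau:\liminf_n x_n(\tau)\ge\delta\}.$$

Fix $M>\max|r|$. The game observed on $Y\subseteq\mathcal T$ is obtained by changing the reward to $-M$ outside $Y$. We call $Y$ *adequate* if this game has value $v$. Adequate sets are nonempty, and their supersets are adequate. The two thresholds are

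$$\begin{aligned}
\delta_\infty&=\sup\{\delta:\text{P1 can ensure that }Y_\infty(\delta)\text{ is adequate}\},\\
\delta^*&=\sup\{\delta:\text{P1 can ensure that }Y_n(\delta)\text{ is adequate for all large }n\}.
\end{aligned}$$

For $\delta'<\delta$ we eventually have $Y_\infty(\delta)\subseteq Y_n(\delta')$, so $\delta_\infty\le\delta^*$.

In [Man04] the penalty replaces the whole entry in (2.1), rather than the reward alone. Under either convention P2 can fill a column with penalties by withholding an action, so one may prefer to delete such columns as long as one column remains. All three conventions give the same adequate sets in the games we construct. Our general results on $\delta_\infty$ and $\delta^*$ hold for any nonempty, upward closed family of nonempty sets.

## 3 The Threshold of the Limit Set

A successful play has a single adequate limit set. The next theorem says that P1 may as well choose that set in advance. Let $\Delta(Y)$ denote the probability vectors supported on $Y$.

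**Theorem 1.** *Under Assumption 1,*

$$\delta_\infty=\max_{Y\text{ adequate}}\ \min_{p\in\Delta(Y)}h(p).$$

*For every $\delta>\delta_\infty$, P2 can ensure that $Y_\infty(\delta)$ is not adequate. The number $\delta_\infty$ is algebraic.*

The proof is in Appendix A.1.

## 4 The Threshold of the Running Set

With the running set, P1 may move between adequate sets forever. Let $\mathbb E$ be the set of reals α for which an algorithm, given $L$, outputs in time $2^{O(L)}$ a rational $\alpha_L$ with $|\alpha_L-\alpha|\le2^{-L}$. This set contains the real algebraic numbers, π and $e$. It is closed under rational affine maps.

Call $\psi:\Delta\to\mathbb R$ *rational piecewise linear* if it is a finite maximum of finite minima of rational affine functions. Define

$$U(\psi)=\sup\{c:\text{P1 can ensure }\liminf_n\psi(x_n)\ge c\}.$$

Then $\delta^*=U(\psi^*)$, where $\psi^*(x)=\max_{Y\text{ adequate}}\min_{\tau\in Y}x(\tau)$.

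**Theorem 2.** *Under Assumption 1, $U(\psi)\in\mathbb E$ for every rational piecewise linear ψ. In particular, $\delta^*\in\mathbb E$.*

The proof is in Appendix A.2. Our main result is the converse.

**Theorem 3.** *For every $\alpha\in\mathbb E\cap(0,1)$ there are a finite rational SG and positive rationals $q_0,q_1$ such that*

$$\delta^*=q_0+q_1\alpha .$$

*The game returns to $s^*$ every three steps, and P2 has a choice in only one state. The game and $q_0,q_1$ can be computed from a program for α with a given exponential time bound.*

Together, the two theorems give

$$\{\,q_0+q_1\delta^*(\Gamma):\ q_0,q_1\in\mathbb Q,\ \Gamma\text{ a rational SG satisfying Assumption 1}\,\}=\mathbb E.$$

The core of the construction is a repeated game with vector payoffs. We write $\bar m_n$ for its average payoff after $n$ stages.

**Proposition 1.** *Let $\alpha\in\mathbb E\cap(0,1)$. One can construct a finite repeated game with integer vector payoffs, a finite union $E$ of rational polytopes, a rational linear function $t$ with $|t|\le2$ on all payoffs, and an integer $K\ge1$, with the following properties. Here $d$ is the sup norm distance to $E$.*

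*(a) P1 has a pure policy under which $d(\bar m_n)\to0$ and $t(\bar m_n)\to\alpha$ in every play.*

*(b) For each $\gamma>0$, P2 has a pure policy under which $t(\bar m_n)-Kd(\bar m_n)<\alpha+\gamma$ infinitely often in every play.*

Informally, P1 claims that $t\le\alpha$, and staying near $E$ forces the average payoff to simulate a test of this claim. A claim $t=\alpha+g$ lets P1 afford errors of order $g/K$. At this noise level, a fixed number of coordinates still holds $O(\log(1/g))$ bits, with a constant as large as we wish. Two players using that much memory can verify a computation whose length is polynomial in $1/g$. For $\alpha\in\mathbb E$, this suffices to expose the claim.

Proposition 1 is proved in Appendix A.3, and Theorem 3 in Appendix A.4.

## 5 Consequences

Theorem 3 of [Man04] assumes that every triplet satisfies

$$\liminf_n x_n(\tau)\ge\delta\quad\text{or}\quad\limsup_n x_n(\tau)<\delta. \tag{5.1}$$

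This assumption can exclude every successful way of exploring.

**Corollary 1.** *There is a game with $\delta_\infty<\delta^*$. For each δ between these numbers, P1 can ensure that $Y_n(\delta)$ is eventually adequate. However, P2 has a policy against which every such policy of P1 violates (5.1) almost surely.*

*Proof.* Take $\alpha=\pi/4$ in Theorem 3. Then $\delta^*$ is transcendental and $\delta_\infty$ is algebraic, so they differ. Let P2 use the policy of Theorem 1. Condition (5.1) implies $Y_n(\delta)\subseteq Y_\infty(\delta)$ eventually, which would make $Y_\infty(\delta)$ adequate. □

**Corollary 2.** *No algorithm decides, given a game and a rational δ, whether P1 can ensure that $Y_n(\delta)$ is eventually adequate.*

*Proof.* Given a Turing machine, let $\alpha=\frac12+(-1)^j2^{-T-2}$ if it halts after $T$ steps with output $j\in\{0,1\}$, and let $\alpha=\frac12$ otherwise. Running the machine for $L$ steps determines α within $2^{-L}$. Apply Theorem 3 and take $\delta=q_0+q_1/2$. P1 can succeed if the output is 0, and cannot if it is 1. These two sets of machines are recursively inseparable. □

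Now consider a finite repeated game with rational vector payoffs, and a nonempty finite union $C$ of rational polyhedra. Its *approachability radius* is the infimum of the numbers $c$ for which P1 can ensure $\limsup_n\operatorname{dist}_\infty(\bar m_n,C)\le c$. For convex $C$, Blackwell's criterion shows that the radius is algebraic.

**Corollary 3.** *The approachability radii are exactly the nonnegative members of $\mathbb E$.*

*Proof.* The function $-\operatorname{dist}_\infty(\bar m_n,C)$ is rational piecewise linear in the frequencies of action pairs. Theorem 2, with one state, puts the radius in $\mathbb E$.

Conversely, in Proposition 1 write $t-Kd=\max_i\min_jF_{ij}$ with rational affine $F_{ij}$. Use the payoff vector $(F_{ij}(m))_{ij}$ and the target $\bigcup_i\{y:y_{ij}\ge1\text{ for all }j\}$. The distance to this target is $\max\{0,1-t+Kd\}$, so the radius is $1-\alpha$. Rational scaling gives every nonnegative member of $\mathbb E$. □

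## 6 Concluding Remarks

Replacing the limit set by the running set changes the critical threshold from an algebraic number to, up to rational affine maps, an arbitrary member of $\mathbb E$. Three questions remain. First, our exploration policies depend on the game, so $\delta^*$ is an upper limit for every learner. We have not shown that Q-learning iterates can track an observed game that changes forever. Second, our games are large, and it would be interesting to find a small game with a transcendental threshold. Third, we do not know how large $\delta^*/\delta_\infty$ can be for a given number of triplets.

## A Appendix

We write $|\cdot|$ for the sup norm and $\|\cdot\|$ for the Euclidean norm. The first two proofs use a standard estimate.

**Lemma 1.** *Divide time into deterministic blocks, the $k$-th of length at least $k$ for large $k$. At the start of block $k$, let P1 choose $p_k$ with $|p_k|\le1$, and then play the maximin actions in (2.1) for $p_k$. If $\mu_k\in\Delta$ is the frequency vector of the block, then almost surely*

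$$\langle p_k,\mu_k\rangle\ge h(p_k)-o(1).$$

*Symmetrically, P2 can choose $p_k$ and obtain $\langle p_k,\mu_k\rangle\le h(p_k)+o(1)$.*

*Proof.* In (2.1), $H(s)$ is the expected sum of $p-h(p)$ until $s^*$ is reached, under the optimal stationary pair. Assumption 1 bounds the expected hitting time uniformly over stationary pairs ([BT96, Section 2.2]). Thus $H$ is bounded uniformly for $|p|\le1$.

Under P1's policy, the variables $p(s_n,a_n,b_n)+H(s_{n+1})-H(s_n)-h(p)$ are bounded and have nonnegative conditional means. Sum them over a block, and apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. □

### A.1 Proof of Theorem 1

For adequate $Y$, let $\delta_Y=\min_{p\in\Delta(Y)}h(p)$, attained at $p_Y$.

Fix $Y$. P1 uses blocks of length $k$, starting at times $n_k$. Let $D_k(\tau)=n_k(\delta_Y-x_{n_k}(\tau))$ for $\tau\in Y$. P1 takes $p_k\in\Delta(Y)$ proportional to the positive part $D_k^+$, and arbitrary if $D_k^+=0$. By Lemma 1 and $\|D_k^+\|_1=O(k^2)$,

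$$\|D_{k+1}^+\|^2\le\|D_k^+\|^2+2k\|D_k^+\|_1\big(\delta_Y-\langle p_k,\mu_k\rangle\big)+O(k^2)\le\|D_k^+\|^2+o(k^3).$$

Hence $\|D_k^+\|=o(k^2)=o(n_k)$, and $Y\subseteq Y_\infty(\delta_Y)$ almost surely.

P2 uses blocks of length $k!$ and cycles through the vectors $p_Y$. At the ends of the blocks assigned to $Y$, Lemma 1 gives $\langle p_Y,x_n\rangle\le\delta_Y+o(1)$. So every adequate $Y$ contains a triplet of lower frequency at most $\delta_Y$.

This proves the formula and the claim about P2. The formula defines $\delta_\infty$ semialgebraically over $\mathbb Q$, so $\delta_\infty$ is algebraic. □

### A.2 Proof of Theorem 2

After rational scaling, assume that ψ is 1-Lipschitz for $\|\cdot\|$. Let $1/\varepsilon\ge4$ be an integer. Let $G$ consist of the points of Δ whose coordinates are multiples of $\varepsilon^2/|\mathcal T|$. Write $[x]$ for the nearest point of $G$, with ties broken lexicographically. Then $\|x-[x]\|\le\varepsilon^2$.

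Consider the following finite game. At a position $q\in G$, P2 names $p\in G-G$. P1 answers with $\mu\in G$ such that $\langle p,\mu\rangle\le h(p)+\varepsilon$. The next position is $[(1-\varepsilon)q+\varepsilon\mu]$. An answer exists because $h(p)\ge\min_\tau p(\tau)$.

Call $W\subseteq G$ *stable* if, from each of its points, every $p$ has an answer leading into $W$. The set $G$ is stable. Define

$$c_\varepsilon=\max_{W\ne\emptyset\text{ stable}}\ \min_{q\in W}\psi(q).$$

The largest stable subset of a set is found by deleting violating points one at a time. For a fixed SG, $|G|$ is polynomial in $1/\varepsilon$, and the legality of an answer is a fixed semialgebraic condition. So $c_\varepsilon$ is computable in time polynomial in $1/\varepsilon$. It remains to prove

$$c_\varepsilon-5\sqrt\varepsilon\le U(\psi)\le c_\varepsilon+2\varepsilon.$$

Use blocks with endpoints $n_{k+1}=\lceil n_k/(1-\varepsilon)\rceil$ and $n_1=1$. Then $x_{n_{k+1}}=(1-\varepsilon)x_{n_k}+\varepsilon\mu_k+o(1)$. Each player will maintain a position $q_k\in G$. Put $e_k=q_k-x_{n_k}$.

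*Lower bound.* P1 keeps $q_k$ in an optimal stable set $W$. In block $k$, P1 applies Lemma 1 with $p_k=q_k-[x_{n_k}]$, and updates $q_k$ by an answer $\hat\mu_k$ to $p_k$ that leads into $W$. Since $\|p_k-e_k\|\le\varepsilon^2$, eventually $\langle e_k,\hat\mu_k-\mu_k\rangle\le3\varepsilon$. Therefore

$$\|(1-\varepsilon)e_k+\varepsilon(\hat\mu_k-\mu_k)\|^2\le(1-\varepsilon)\|e_k\|^2+8\varepsilon^2.$$

The vector on the left has norm at most $\sqrt2$ and is within $\varepsilon^2+o(1)$ of $e_{k+1}$. So eventually $\|e_{k+1}\|^2\le(1-\varepsilon)\|e_k\|^2+12\varepsilon^2$, and $\limsup\|e_k\|^2\le12\varepsilon$. Within a late block, $x_n$ moves by at most $2\varepsilon$. The bound follows from $\sqrt{12\varepsilon}+2\varepsilon\le5\sqrt\varepsilon$.

*Upper bound.* The deletion procedure exhausts $\{q\in G:\psi(q)>c_\varepsilon\}$. Each deleted $q$ has a vector $p(q)$ all of whose answers lead to a point deleted earlier or to a point with $\psi\le c_\varepsilon$. Put $p(q)=0$ for the other points.

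P2 applies Lemma 1 with $p(q_k)$ and sets $q_{k+1}=[(1-\varepsilon)q_k+\varepsilon[\mu_k]]$. Eventually $[\mu_k]$ is always a legal answer, so $\psi(q_k)\le c_\varepsilon$ infinitely often. Moreover, $\|e_{k+1}\|\le(1-\varepsilon)\|e_k\|+2\varepsilon^2$ eventually. Thus $\liminf\psi(x_n)\le c_\varepsilon+2\varepsilon$ almost surely. □

### A.3 Proof of Proposition 1

We first construct a test of the claim $t\le\alpha$ that tolerates noise. We then embed it in a repeated game.

Points $z$ of the cube $X=[0,1]^D$ will have a *claim* coordinate $t(z)$ and two *letter* coordinates $\sigma(z)\in[0,1]^2$. We write $z[\sigma]$ for $z$ with its letter coordinates replaced by σ.

**Lemma 2.** *One can construct $D$, a rational $\theta>0$, and a finite union $R\subseteq X\times X$ of rational polytopes, with $t(z)=t(z')$ for all $(z,z')\in R$, such that the following hold.*

*(i) There is a nonempty compact set $Z\subseteq\{t=\alpha\}$ in which every $z$ has a safe successor $z'$. This means that $(z,z'[\sigma])\in R$ and $z'[\sigma]\in Z$ for all $\sigma\in[0,1]^2$.*

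*(ii) There is a rule that selects $\sigma_k\in\{0,1\}^2$ from $\xi_0,\dots,\xi_k\in R$, such that no infinite sequence $\xi_k=(z_k,z_k')\in R$ satisfies, for all $k\ge0$,*

$$g_k:=t(z_k)-\alpha>0,\qquad|z_{k+1}-z_k'|\le\theta(g_k+g_{k+1}),\qquad|\sigma(z_{k+1}')-\sigma_k|\le\tfrac13. \tag{A.1}$$

*Proof.* **The machine.** Let $\mathcal L$ be the set of binary words $w$ such that $0.w\le\alpha_L+2^{-L}$, where $L$ is the length of $w$. This language is decidable in time $2^{O(L)}$.

By [CKS81], deterministic time $2^{O(L)}$ equals alternating linear space, and the translation is effective. So $\mathcal L$ is decided by an alternating machine with binary choices and space $O(L+1)$. By adding a step counter, we may assume that all its branches halt. The existential player can force acceptance if $w\in\mathcal L$. Otherwise the universal player can force rejection.

From it we build a deterministic stack machine. In each step it reads a bit $a$ from P1, a letter $\sigma\in\{0,1\}^2$ from P2, and the tops of its stacks.

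- If the first bit of σ is 1, it *restarts*: it empties all stacks and enters reading mode.
- Otherwise, in reading mode, it appends $a$ to the word $w$ if the second bit of σ is 0, and stops reading if that bit is 1.
- After reading, it simulates the alternating machine on $w$. It uses $a$ for existential choices and the second bit of σ for universal choices.
- After acceptance it waits for a restart. The rejecting state has no transitions, not even a restart.

Two stacks suffice. For each simulated step, move the whole tape from one stack to the other and back, making the local change on the way. There is then a computable integer $C\ge1$ with the following property. From a restart to the verdict on a word of length $L$, each stack has height at most $C(L+1)$, and is empty at least once in every $C(L+1)$ consecutive steps.

Let the stack symbols be $1,\dots,\beta-1$. Replace each stack by $\lceil2C\log_2\beta\rceil$ stacks, distributing its symbols cyclically and keeping the current index in the finite control. The emptying property is preserved, and every height $\ell$ now satisfies

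$$\beta^{\ell+1}\le\beta^2\,2^{(L+1)/2}. \tag{A.2}$$

**The relation.** Besides the claim and the letter, a point of $X$ has a control coordinate, a *remainder* $y$, and one coordinate per stack. The control coordinate encodes the pair (control state, $a$) by one of the numbers $1/Q,\dots,Q/Q$. A stack $b_1\dots b_\ell$, with top $b_1$, has code

$$\sum_{j=1}^{\ell}b_j\beta^{-j}+\tfrac12\beta^{-\ell-1}.$$

A stack coordinate $\zeta\in[b/\beta,(b+1)/\beta]$ may be read as having top $b$, where $b=0$ means empty. If it is read as empty, it is first replaced by $1/(2\beta)$. Pushing $b$ maps ζ to $(b+\zeta)/\beta$, and popping $b$ maps it to $\beta\zeta-b$. A letter coordinate may be read as 0 on $[0,\frac12]$ and as 1 on $[\frac12,1]$.

Let $(z,z')\in R$ if $z,z'\in X$ and $z'$ results from one machine step on some permitted reading of $z$. The claim is copied. The remainder becomes $t(z)$ on a restart, becomes $2y-a$ when $a$ is appended to $w$, and is otherwise copied. The new bit $a$ and the new letter coordinates are unrestricted. Each reading and each new bit give one rational polytope. Set $\theta=1/(400C\beta^2Q)$.

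**Proof of (i).** Take the claim α and start just after a restart. In reading mode, P1 chooses $a$ so that $2y-a\in[0,1]$. Every resulting word satisfies $0.w\le\alpha$, so it belongs to $\mathcal L$. P1 then makes existential choices that force acceptance. Rejection never occurs.

Consider the exact codes of all configurations reachable in this way, with arbitrary letter coordinates. Each has a safe successor within this set. Since $R$ is compact, the closure $Z$ of this set has the same property.

**Proof of (ii).** The rule opens a *challenge* at step 0. A challenge opened at step $k$ has level $\Lambda=g_k$. It is replaced by a new challenge at the first $j>k$ with $g_j>2\Lambda$. Let $L$ be the least integer with $2^{-L}\le\Lambda/8$. The challenge sends a restart, requests $L$ digits, and stops the reading. It then makes universal choices that force rejection, if the word is outside $\mathcal L$. In cases not covered by this description the rule is arbitrary.

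Suppose that (A.1) holds forever. The copying error is at most $2\theta<\min\{1/Q,1/6\}$. So the control coordinate is copied exactly, and step $j+2$ reads the letter $\sigma_j$.

This delay costs the rule no information. When it selects $\sigma_j$, it knows both inputs of step $j+1$: the bit stored in $z_j'$ and its own letter $\sigma_{j-1}$. After sending a restart, it can therefore compute the configuration of the error-free machine to which $\sigma_j$ will be applied.

Levels start positive, at least double at each replacement, and are below 1. Hence there is a last challenge, opened at some step $k$. From then on all copying errors are at most

$$\eta=4\theta\Lambda<64\,\theta\,2^{-L}.$$

We claim that after the restart at step $k+2$, all stacks are read correctly until the verdict. For a stack of correct height $\ell$, define its scaled error as $\beta^{\ell+1}$ times the distance of its coordinate from the correct code. A scaled error below $\frac12$ forces the correct reading. Pushes and pops preserve the scaled error. A restart or a correct reading of an empty stack resets it to zero. Copying adds at most $\beta^{\ell+1}\eta$. By induction over the steps, (A.2) and the emptying property bound every scaled error by

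$$C(L+1)\,\beta^2\,2^{(L+1)/2}\cdot64\,\theta\,2^{-L}\le182\,C\beta^2\theta<\tfrac12 .$$

Here we used $(L+1)2^{-L/2}\le2$. This proves the claim.

Finally, $t(z_{k+2})\ge\alpha+\Lambda-2\eta$. The remainders $y_j$ of the points $z_{k+3+j}$ therefore satisfy

$$y_0\ge\alpha+\Lambda-3\eta,\qquad y_j\ge2y_{j-1}-w_j-\eta\quad(1\le j\le L),\qquad y_L\le1.$$

Since $4\eta\le\Lambda/2$ and $\Lambda\ge8\cdot2^{-L}$, it follows that

$$0.w\ge\alpha+\Lambda-4\eta-2^{-L}\ge\alpha+3\cdot2^{-L}>\alpha_L+2^{-L}.$$

So $w\notin\mathcal L$, and the run reaches the rejecting state. This state has no successor in $R$, a contradiction. □

**The repeated game.** A payoff is a vector $(c,u_0,u_1)\in\mathbb R^4\times\mathbb R^D\times\mathbb R^D$. We call $c$ the *clock* and $u_0,u_1$ the *registers*. Clock indices are taken modulo 4 and register indices modulo 2. Let $e_i$ be the unit vectors of $\mathbb R^4$.

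An action of P2 is a pair $(j,\sigma)\in\mathbb Z_4\times\{0,1\}^2$. It permits four boxes of payoffs:

- *Resting:* $c=e_j$ and $u_0,u_1\in[0,2]^D$.
- *Advancing from $i$*, for each $i\ne j$: $c=2e_{i+1}-e_i$, $u_{i+1}=0$, and $u_i\in[-1,4]^D$. The letter coordinates of $u_i$ must lie in $[4\sigma-1,4\sigma]$, componentwise.

An action of P1 assigns to each action of P2 a vertex of a permitted box. The assigned vertex is the payoff.

Let $V_i(z,z')$ be the point with $c=e_i$, $u_i=z$ and $u_{i+1}=2z'$. Define

$$E=\{(1-\lambda)V_i(\xi)+\lambda V_{i+1}(\tilde\xi):\ i\in\mathbb Z_4,\ \xi,\tilde\xi\in R,\ 0\le\lambda\le1\}.$$

This is a finite union of convex hulls of pairs of rational polytopes. Put $t(c,u_0,u_1)=(t(u_0)+t(u_1))/3$. Then $|t|\le2$ on all payoffs, and $t(V_i(z,z'))=t(z)$ for $(z,z')\in R$.

**Proof of Proposition 1(a).** Let $W$ consist of the points

$$q=(1-\lambda)V_i(z,z')+\lambda V_{i+1}(z',z''[\sigma']),$$

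where $z,z'\in Z$, $(z,z')\in R$, $z''$ is a safe successor of $z'$, $\sigma'\in[0,1]^2$ and $\lambda\in[0,1]$. This is a nonempty compact subset of $E$ on which $t=\alpha$. A point with $\lambda=1$ can be rewritten with $\lambda=0$ and index $i+1$. So we may assume $\lambda<1$.

For an action $(j,\sigma)$ of P2, put

$$m=\begin{cases}V_i(z,z')&\text{if }j=i,\\ 2V_{i+1}(z',z''[\sigma])-V_i(z,z')&\text{if }j\ne i.\end{cases}$$

In both cases $m$ lies in a permitted box. Also $q+\epsilon(m-q)\in W$ for small $\epsilon>0$, because $\lambda<1$ and $z''[\cdot]$ is affine.

Let $q$ be a Euclidean nearest point of $W$ to $\bar m_n$. Then $\langle\bar m_n-q,m-q\rangle\le0$, and some vertex of the same box also satisfies this inequality. P1 selects such a vertex for each action of P2. As in [Bla56],

$$(n+1)^2\operatorname{dist}_2(\bar m_{n+1},W)^2\le n^2\operatorname{dist}_2(\bar m_n,W)^2+O(1).$$

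Hence $\operatorname{dist}_2(\bar m_n,W)\to0$. □

For part (b), P2 plays in *phases*. At the start $n$ of a phase, P2 takes an index $i$ maximizing $c_i(\bar m_n)$ and a letter σ. P2 then plays $(i+2,\sigma)$ until the first $n'>n$ with $c_i(\bar m_{n'})\le c_{i+2}(\bar m_{n'})$. Put $\rho_n=d(\bar m_n)+1/n$.

**Lemma 3.** *Suppose that $\rho_l\le10^{-4}$ for all $l\ge n$.*

*(i) The phase ends, and $|\bar m_{n'}-V_{i+1}(\tilde z,\tilde z')|\le5\rho_{n'}$ for some $(\tilde z,\tilde z')\in R$.*

*(ii) If also $|\bar m_n-V_i(z,z')|\le5\rho_n$ with $(z,z')\in R$, then every pair as in (i) satisfies*

$$|\tilde z-z'|\le80(\rho_n+\rho_{n'}),\qquad|\sigma(\tilde z')-\sigma|\le\tfrac13.$$

*Proof.* The clock payoffs available during the phase are as follows.

| Move | $c_{i-1}$ | $c_i$ | $c_{i+1}$ | $c_{i+2}$ |
|---|---|---|---|---|
| advance from $i-1$ | −1 | 2 | 0 | 0 |
| advance from $i$ | 0 | −1 | 2 | 0 |
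| advance from $i+1$ | 0 | 0 | −1 | 2 |
| rest | 0 | 0 | 0 | 1 |

(i) On $E$, the clock is a probability vector supported on two adjacent indices. So at time $n$ we have $c_i\ge\frac12-\rho_n$, $c_{i+2}\le\rho_n$ and $c_{i-1}\le\frac12+\rho_n$.

Every available payoff satisfies $3c_{i-1}+c_i-c_{i+2}\le-1$. While the phase lasts, this expression is at least $-3\cdot10^{-4}$ at the average. Hence the phase ends.

The cumulative sum of $c_i-c_{i+2}$ is positive at time $n'-1$ and drops by at most 2 per step. So $-2/n'<(c_i-c_{i+2})(\bar m_{n'})\le0$. Let $q\in E$ be nearest to $\bar m_{n'}$ in the sup norm. One of $c_i(q),c_{i+2}(q)$ is zero, and so their sum is at most $2\rho_{n'}$. Thus one of $c_{i-1}(q),c_{i+1}(q)$ is at least $1-2\rho_{n'}$.

No available payoff has $c_{i-1}>0$, so $c_{i-1}(q)\le\frac12+\rho_n+\rho_{n'}$. Therefore $q$ puts weight at least $1-2\rho_{n'}$ on a point $V_{i+1}(\tilde z,\tilde z')$. All coordinates of the points $V_j$ lie in $[0,2]$, so $q$ is within $4\rho_{n'}$ of that point. This gives (i).

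(ii) Let $\rho=\rho_n+\rho_{n'}$, and let Σ be the sum of the payoffs in the phase. Then

$$|\Sigma-n'V_{i+1}(\tilde z,\tilde z')+nV_i(z,z')|\le5n'\rho. \tag{A.3}$$

Let ν count the moves other than advances from $i$. The function $c_{i+2}-c_{i-1}$ is at least 1 on these moves and zero on advances from $i$. By (A.3), $\nu\le10n'\rho$.

The table also gives $0\le c_i(\Sigma)+(n'-n)\le3\nu$. With (A.3), this yields

$$|n'-2n|\le35n'\rho. \tag{A.4}$$

Advances from $i$ contribute nothing to the register $u_{i+1}$, and other moves contribute at most 4 in norm. Hence $|n'\tilde z-2nz'|\le4\nu+5n'\rho\le45n'\rho$. By (A.4), $|\tilde z-z'|\le80\rho$.

Fix one letter coordinate, and let $\chi$ be its value in $\tilde z'$. In the register $u_i$, each of the ν other moves contributes a number in $[0,2]$ to this coordinate.

- If the corresponding bit of σ is 0, then (A.3) gives $2n'\chi\le n+2\nu+5n'\rho$. So $\chi\le\frac14+22\rho$.
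- If the bit is 1, then $2n'\chi\ge3(n'-n-\nu)-5n'\rho$. So $\chi\ge\frac34-44\rho$.

Since $44\rho<\frac1{12}$, this proves (ii). □

**Proof of Proposition 1(b).** Take an integer $K\ge\max\{2\cdot10^4,\ 4+80/\theta\}$. P2 waits until $n\ge K/\gamma$ and then starts an *attack*, which is a sequence of phases. The first phase uses any letter. At the end of each phase, with index $i$, P2 records a pair $\xi_k\in R$ minimizing $|\bar m_{n'}-V_{i+1}(\xi_k)|$. The next phase uses the letter $\sigma_k$ given by Lemma 2(ii).

The attack stops as soon as $t(\bar m_n)-Kd(\bar m_n)<\alpha+\gamma$, and a new attack starts one step later. It suffices to show that every attack stops.

Suppose that one does not. Since $K/n\le\gamma$, throughout this attack

$$K\rho_n\le t(\bar m_n)-\alpha\le2.$$

So Lemma 3 applies to all its phases, and the phase index increases by one each time. At the time $n$ when $\xi_k=(z_k,z_k')$ is recorded, $|t(\bar m_n)-t(z_k)|\le4\rho_n$. Hence

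$$g_k=t(z_k)-\alpha\ge(K-4)\rho_n\ge80\rho_n/\theta>0 .$$

Lemma 3(ii) now gives (A.1) for all $k$, contrary to Lemma 2(ii). □

### A.4 Proof of Theorem 3

Take the objects of Proposition 1, and write $E=E_1\cup\dots\cup E_I$ with nonempty rational polytopes $E_i$. By linear programming duality,

$$\operatorname{dist}_\infty(m,E_i)=\max_{j\in J_i}f_j(m)$$

for finitely many computable rational affine functions $f_j$. Take the index sets $J_i$ disjoint, with union $J$. Choose a rational $\varepsilon\in(0,1]$ with $|\varepsilon f_j|\le\frac12$ on all payoffs. Set

$$\bar\varphi=\frac1{I+1},\qquad\kappa=\frac{\varepsilon}{4K(I^2+I+1)},\qquad\lambda=\frac1{2(I+2)(|J|+I+1)}.$$

**The game.** Play starts at $s^*$ and proceeds in rounds of three steps.

1. At $s^*$, P1 chooses $l\in\{0,\dots,I\}$, and the state moves to $o_l$. The reward is −1 if $l=0$. All other rewards in the game are zero.
2. At $o_0$ the players play one stage of the repeated game, which determines a vector $m$. At the other states $o_l$ there is no choice. The state then moves to a *guard* $k\in\{0,\dots,I\}$, a *monitor* $j\in J$, or an idle state.
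3. In these states there is no choice, and the state returns to $s^*$.

The transition probabilities in step 2 are λ times the following weights. The idle state receives the remaining probability.

| From | To guard $k$ | To monitor $j\in J_i$ |
|---|---|---|
| $o_0$, with vector $m$ | $1+\mathbf 1_{\{k=0\}}-\bar\varphi+\kappa t(m)$ | $1-\varepsilon f_j(m)+\kappa t(m)$ |
| $o_l$, $l\ge1$ | $1+\mathbf 1_{\{k=l\}}-\bar\varphi$ | $I\cdot\mathbf 1_{\{l=i\}}$ |

All weights lie in $[0,I+2]$, so the idle state has probability at least $\frac12$. Assumption 1 holds, and $v=0$.

**The adequate sets.** For $i\ge1$, let $T_i$ be the set of triplets that can occur in a round starting with action $i$. These belong to that action, to $o_i$, to all guards, to the monitors in $J_i$, and to the idle state.

If $Y\supseteq T_i$, then always choosing $i$ earns zero in the observed game, so $Y$ is adequate. If $Y$ contains no $T_i$, then every round has expected reward below a negative constant, so $Y$ is not adequate. The same argument applies under the other conventions of Section 2.3. Thus

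$$\psi^*(x)=\max_{1\le i\le I}\ \min_{\tau\in T_i}x(\tau).$$

**The frequencies.** At the end of a round, let $\varphi_l$ be the fraction of rounds that began with $l$. Let $\bar m$ be the average vector over the visits to $o_0$, taken to be any fixed payoff before the first visit. By the strong law for bounded martingale differences, almost surely the frequency of each guard and monitor is $\lambda/3$ times the following expression, up to $o(1)$:

$$\begin{aligned}
\text{guard }k:&\quad 1+\varphi_k-\bar\varphi+\kappa\varphi_0t(\bar m),\\
\text{monitor }j\in J_i:&\quad\varphi_0+I\varphi_i-\varepsilon\varphi_0f_j(\bar m)+\kappa\varphi_0t(\bar m).
\end{aligned} \tag{A.5}$$

We show that $\delta^*=\frac\lambda3(1+\kappa\bar\varphi\alpha)$.

**Lower bound.** P1 cycles through $0,\dots,I$ at $s^*$, and follows Proposition 1(a) on the visits to $o_0$. Then $\varphi_l\to\bar\varphi$ and $t(\bar m)\to\alpha$. At each time, take $i$ such that $E_i$ is nearest to $\bar m$. Then $f_j(\bar m)\le o(1)$ for $j\in J_i$. All expressions (A.5) belonging to $T_i$ are therefore at least $1+\kappa\bar\varphi\alpha-o(1)$.

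The remaining triplets of $T_i$ have lower frequency at least $\bar\varphi/3\ge2\lambda/3$. Hence $\liminf\psi^*(x_n)\ge\frac\lambda3(1+\kappa\bar\varphi\alpha)$ almost surely.

**Upper bound.** Fix $\gamma>0$, and let P2 follow Proposition 1(b) on the visits to $o_0$. Consider a play on which (A.5) is valid, and suppose that

$$\liminf\psi^*(x_n)>\tfrac\lambda3\big(1+\kappa\bar\varphi(\alpha+\gamma)\big).$$

At the end of every late round there is then an $i$ for which all expressions (A.5) belonging to $T_i$ are at least $1+\kappa\bar\varphi(\alpha+\gamma)$. Write $t=t(\bar m)$ and

$$S=\kappa\varphi_0t-\kappa\bar\varphi(\alpha+\gamma).$$

The guards give $\varphi_k-\bar\varphi\ge-S$ for every $k$. These $I+1$ differences sum to zero, so $S\ge0$ and $|\varphi_k-\bar\varphi|\le IS$. Since $|t|\le2$,

$$S\le\kappa\bar\varphi(t-\alpha-\gamma)+2\kappa IS.$$

We have $\kappa\le1/(8I)$, and so

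$$S\le2\kappa\bar\varphi(t-\alpha-\gamma)\le4\kappa\bar\varphi,\qquad\varphi_0\ge\bar\varphi-IS\ge\bar\varphi/2 .$$

In particular, $o_0$ is visited infinitely often. For $j\in J_i$, the monitors give

$$\varepsilon\varphi_0f_j(\bar m)\le(\varphi_0+I\varphi_i-1)+S\le(I^2+I+1)S.$$

It follows that

$$d(\bar m)\le\frac{4\kappa(I^2+I+1)}{\varepsilon}\,(t-\alpha-\gamma)=\frac{t-\alpha-\gamma}{K}$$

at the end of every late round. This contradicts Proposition 1(b).

Since γ was arbitrary, $\delta^*=q_0+q_1\alpha$ with $q_0=\lambda/3$ and $q_1=\lambda\kappa\bar\varphi/3$. The machine, the relation $R$, the set $E$ and all constants were obtained effectively from the program for α and its time bound. □
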